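\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newenvironment{proof}[1][]{\noindent {\bf Proof #1:\;}}{\hfill $\Box$\medskip}

\title{Delays Select the Minimizer in Incremental\\ Without Replacement Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
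Incremental gradient methods keep their complexity guarantees under arbitrary delays within each epoch. We ask which minimizers these delays can make the method converge to. For overparametrized models with noisy labels and step sizes of order $K^{-\gamma}$, the answer is governed by a family of vector fields on the manifold of minimizers, indexed by rooted trees with at most $k=\lfloor 1/\gamma\rfloor$ vertices. If this family is bracket generating, delays alone can produce any prescribed limit, even when the data are reshuffled uniformly at random. Conversely, motion transverse to the family has finite length. For a generic diagonal network with $m$ inputs and $p$ parameters, all positive minimizers are reachable if and only if $p<\binom{m+k}{k}$. The cube root adaptive step size of Pauwels corresponds to $k=3$, where four labels per input suffice.
\end{abstract}

\section{Introduction}
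\subsection{Context and motivation}
Consider the minimization of a finite sum
\begin{align}
F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\RR^p. \label{eq:problem}
\end{align}
Pauwels \cite{pauwels} studied a scheme in which each gradient is used once per epoch and may be evaluated anywhere in the convex hull of the iterates of the current epoch. This freedom accounts for minibatches and for the delays of a parameter server. He showed that it is harmless for criticality. With steps of order $K^{-1/2}$ or $K^{-1/3}$ in epoch $K$, or with an adaptive cube root rule, his complexity estimates hold for every choice of the evaluation points.

In overparametrized learning problems minimizers are not isolated, and two of them may define very different predictors. This raises a question on which criticality gives no information. \emph{Once the data, the initial point, the step size rule and the sampling order are fixed, which limits can be obtained by changing only the delays?} We show that a whole manifold of minimizers may be reachable. The extent of this control depends on the step size exponent, with a transition at each of the values $1/2,1/3,1/4,\ldots$

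\subsection{Problem setting}
We consider a model with $m$ distinct inputs, each observed with several labels. The prediction on input $a$ is $\phi_a(x)$, and sample $i$ concerns input $a(i)$. We write $I_a=\{i: a(i)=a\}$ and call $a(i)$ the colour of $i$.

\begin{assumption}\label{ass:model}
We have $f_i=\ell_i\circ\phi_{a(i)}$, where $\phi_a\colon\RR^p\to\RR$ and $\ell_i\colon\RR\to\RR$ are $C^\infty$. For each $a$ there is $\mu_a\in\RR$ with $\sum_{i\in I_a}\ell_i'(\mu_a)=0$ and $\sum_{i\in I_a}\ell_i''(\mu_a)>0$. The residuals $\xi_i=-\ell_i'(\mu_{a(i)})$ are not all zero.
\end{assumption}
For the square loss with labels $Y_i$, $\mu_a$ is the mean label of input $a$ and $\xi_i=Y_i-\mu_{a(i)}$. We set $V_a=\nabla\phi_a$ and
\[
\cM=\{x:\ \phi_a(x)=\mu_a \text{ for all } a,\ \ V_1(x),\ldots,V_m(x)\text{ are linearly independent}\}.
\]
This is a manifold of local minimizers of $F$, of dimension $p-m$, whose normal space is spanned by the $V_a$. The value of $F$ on $\cM$ is denoted by $F^*$.

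\medskip
\noindent\textbf{The algorithm} \cite[Algorithm 1]{pauwels}\textbf{:} Fix $x_0\in\RR^p$ and permutations $(\pi_K)_{K\in\NN}$ of $\{1,\ldots,n\}$. Epoch $K$ starts from $z_{K,0}=x_K$, computes for $i=1,\ldots,n$
\begin{align}
\hat z_{K,i-1}\in\mathrm{conv}(z_{K,0},\ldots,z_{K,i-1}),\qquad
z_{K,i}=z_{K,i-1}-\alpha_{K,i}\nabla f_{\pi_K(i)}(\hat z_{K,i-1}), \label{eq:algo}
\end{align}
and returns $x_{K+1}=z_{K,n}$. A choice of all the query points $\hat z$ defines a \emph{run}. A run is \emph{pure} if every query is an actual past iterate, $\hat z_{K,i-1}=z_{K,r_K(i)}$ with $0\le r_K(i)<i$. Pure runs differ only by the timing of the workers. An epoch is \emph{full batch} if $r_K\equiv0$.

\begin{assumption}\label{ass:steps}
One of the following rules is used.
\begin{itemize}
\item Prescribed steps: $\alpha_{K,i}=\alpha_K=\alpha_0(K+1)^{-\gamma}$, with $\alpha_0>0$ and $0<\gamma<1$.
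\item Adaptive steps \cite{pauwels}: $\alpha_{K,i}=v_{K,i}^{-1/3}$, where $v_{K,i}=v_{K,i-1}+\beta\|\nabla f_{\pi_K(i)}(\hat z_{K,i-1})\|^2$, $v_{K+1,0}=v_{K,n}$, and $v_{0,0},\beta>0$. We then set $\alpha_K=v_{K,0}^{-1/3}$ and $\gamma=1/3$.
\end{itemize}
In both cases $k=\lfloor1/\gamma\rfloor$.
\end{assumption}
Assumptions \ref{ass:model} and \ref{ass:steps} hold throughout the paper.

\subsection{Contributions}
We attach to the model and to the integer $k$ a finite family of vector fields on $\cM$, and prove the following.
\begin{itemize}
\item Pure runs can follow these fields in both directions. Under a rank condition, every point is the limit of a pure run, and every compact connected set is the accumulation set of one (Theorem \ref{th:control}).
\item For any run which stays near a compact part of $\cM$, the motion transverse to these fields has finite length, whatever the orders and query points (Theorem \ref{th:converse}).
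\item For diagonal networks, complete control holds exactly when $p<\binom{m+k}{k}$ (Corollary \ref{cor:diag}). With $100$ inputs and $400$ samples, this allows $5\,150$ parameters for steps $K^{-1/2}$ and $176\,850$ parameters for adaptive steps.
\end{itemize}

\subsection{Relation to existing literature}
Without delays, convergence of the whole reshuffled sequence is known under a Kurdyka--\L ojasiewicz condition for $\gamma>1/2$ \cite{lmq,jll}. Corollary \ref{cor:diag} shows that for scheme \eqref{eq:algo} it fails for every $\gamma\le1/2$, with polynomial objectives. For sampling with replacement, Kong \cite{kong} gives an example in which the iterates accumulate on an interval.

The slow drift of stochastic gradient methods along a manifold of minimizers was identified in \cite{blanc,lwa}, and the corresponding second order term for sampling without replacement in \cite{smith,beneventano}. These works describe the dynamics produced by a given sampling law. We describe a reachable set, and the terms of all orders up to $k$ contribute to it. The influence of delays on the linear stability of minimizers is studied in \cite{giladi}. The closest work in spirit is that of Shumailov et al.\ \cite{shumailov}, who show experimentally that data order can be used to manipulate training, and relate this to the second order term. We do not know of an earlier controllability theorem for delays in gradient methods.

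Several of our tools are borrowed. The use of Lie brackets of the fields $V_a$ to study invariants of gradient flows appears in \cite{marcotte}. Tree expansions and their group law come from the theory of Runge--Kutta methods \cite{butcher,hw,ams}; see the survey \cite{ssm}. Step 1 in Appendix \ref{app:cover} is a variant of Butcher's theorem on the independence of order conditions. Our corrected iterates combine Butcher's idea of processing (see \cite{ssm}) with error feedback \cite{stich}. The logarithmic coordinates and the Lyapunov function used for diagonal networks are standard \cite{woodworth,even}.

\subsection{Preliminary results}
Let $d(x)=\dist(x,\cM)$, let $P$ be the nearest point projection on $\cM$, and let $\cC^\varepsilon$ be the closed $\varepsilon$-neighborhood of a set $\cC$. The next claim, proved in Appendix \ref{app:prelim}, says that full batch epochs stop the motion along $\cM$, and that all runs stay close to $\cM$.

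\begin{claim}\label{cl:prelim}
Let $\cC\subset\cM$ be compact. There are $\varepsilon_0,\bar\alpha,C>0$, independent of $\alpha_0$, such that $P$ is smooth on $\cC^{3\varepsilon_0}$ and the following hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $x_{K_0}\in\cC^{\varepsilon_0}$, that $d(x_{K_0})+\alpha_{K_0}\le\bar\alpha$, and that all epochs from $K_0$ on are full batch. Then $x_K$ converges to a point of $\cM$ and
\[
\textstyle\sum_{K\ge K_0}\|x_{K+1}-x_K\|\le C\,(d(x_{K_0})+\alpha_{K_0}).
\]
\item Fix the first $K_0\ge1$ epochs of a run, with $\alpha_{K_0}\le\bar\alpha$. For every continuation and every $K$ such that $x_{K_0},\ldots,x_K\in\cC^{2\varepsilon_0}$, epoch $K$ takes place in $\cC^{3\varepsilon_0}$ and
\[
\alpha_K\asymp K^{-\gamma},\qquad \alpha_K-\alpha_{K+1}=O(\alpha_K/K),\qquad d(x_K)=O(\alpha_K).
\]
The constants depend neither on $K$ nor on the continuation.
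\end{enumerate}
\end{claim}

\section{Reachable minimizers}
\subsection{Control system setting}
Let $\cT$ be the set of rooted trees with at most $k$ vertices, each vertex carrying a colour in $\{1,\ldots,m\}$. The number of vertices of $t$ is $|t|$. We write $t=[t_1,\ldots,t_q]_a$ if the root has colour $a$ and carries the unordered subtrees $t_1,\ldots,t_q$. The single vertex of colour $a$ is written $a$. The \emph{elementary differentials} are the vector fields
\[
E_a=V_a,\qquad E_{[t_1,\ldots,t_q]_a}=\frac1\nu\, D^qV_a[E_{t_1},\ldots,E_{t_q}],
\]
where $\nu$ is the product of the factorials of the multiplicities in the list $t_1,\ldots,t_q$. For example $E_{[a']_a}=\nabla^2\phi_a\nabla\phi_{a'}$.

\begin{definition}
For $y\in\cM$, let $X_t(y)$ be the orthogonal projection of $E_t(y)$ on the tangent space $T_y\cM$, and let $\cD_k(y)=\mathrm{span}\{X_t(y):t\in\cT\}$. An \emph{admissible path} is a finite concatenation of integral curves of the fields $\pm X_t$ with $2\le|t|\le k$. The \emph{rank condition} holds at $y$ if these fields and their iterated Lie brackets span $T_y\cM$.
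\end{definition}
Note that $X_t=0$ when $|t|=1$. We will use the Chow--Rashevskii theorem \cite[Chapter 5]{as}: if the rank condition holds on a connected open subset of $\cM$, any two points of this subset are joined by an admissible path inside it.

The positive result needs enough conflicting labels and enough variety in the orders.

\begin{assumption}\label{ass:noise}
If $k\in\{2,3\}$, each $I_a$ contains at least two positive and two negative residuals. If $k\ge4$, then $\sum_{i\in I_a}|\xi_i|\ge R_k\max_{i\in I_a}|\xi_i|>0$ for each $a$, where $R_k$ is a constant depending only on $k$, defined in Appendix \ref{app:cover}.
\end{assumption}

\begin{assumption}\label{ass:order}
There are integers $0=N_0<N_1<\cdots$, with $N_j=O(j)$ and $N_{j+1}-N_j=O(\log j)$, such that every permutation occurs in every \emph{round} $\{\pi_K:N_j\le K<N_{j+1}\}$.
\end{assumption}
Random reshuffling satisfies Assumption \ref{ass:order} almost surely. Indeed, the successive times needed to see all permutations are independent and identically distributed with exponential tails, so the law of large numbers and the Borel--Cantelli lemma apply.

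\subsection{Main results}
\begin{theorem}\label{th:control}
Let $k\ge2$ and let Assumptions \ref{ass:noise} and \ref{ass:order} hold. Suppose that the full batch run from $x_0$ has an accumulation point $y\in\cM$.
\begin{enumerate}[label=(\roman*)]
\item The endpoint of any admissible path starting at $y$ belongs to the closure of the set of limits of pure runs from $x_0$.
\item Let $\cN\ni y$ be a connected open subset of $\cM$ on which the rank condition holds. Then every nonempty compact connected set $\cC\subset\cN$ is the set of accumulation points of a bounded pure run from $x_0$. In particular, every point of $\cN$ is the limit of a pure run.
\end{enumerate}
These runs may be taken full batch during any prescribed number of initial epochs.
\end{theorem}

Trees with more than $k$ vertices cannot be added to the family. To state this, let $\bz$ be the piecewise affine curve with $\bz(K+i/n)=z_{K,i}$.

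\begin{theorem}\label{th:converse}
Let $\cC,\varepsilon_0,\bar\alpha$ be as in Claim \ref{cl:prelim}, and fix the first $K_0\ge1$ epochs of a run, with $\alpha_{K_0}\le\bar\alpha$. There is $\Lambda>0$ with the following property. For every continuation with $x_K\in\cC^{2\varepsilon_0}$ for all $K\ge K_0$, pure or not and with any orders, the curve $\by=P\circ\bz$ satisfies
\[
\dist\big(\dot\by(s),\cD_k(\by(s))\big)\le\Lambda\, s^{-\gamma(k+1)}\qquad\text{for almost all }s\ge K_0 .
\]
\end{theorem}
The bound is integrable since $\gamma(k+1)>1$. For $\gamma>1/2$ we have $\cD_1=\{0\}$, so all such runs converge. More generally, a $C^1$ function on $\cM$ whose differential vanishes on $\cD_k$ varies by $O(K^{1-\gamma(k+1)})$ along $\by$ after epoch $K$, whatever the delays. By the Frobenius theorem, nonconstant functions of this kind exist locally wherever the Lie algebra of the $X_t$ has constant rank less than $p-m$.

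\subsection{Examples}
\textbf{Diagonal networks:} Take square losses and $\phi_a(x)=\frac12\sum_{j=1}^pA_{aj}x_j^2$, where $A\in(0,\infty)^{m\times p}$ has columns $A^1,\ldots,A^p$ and $m<p$. Let
\[
\cA_q=\{(\Theta(A^1),\ldots,\Theta(A^p)):\ \Theta\text{ polynomial on }\RR^m,\ \deg \Theta\le q,\ \Theta(0)=0\}.
\]
Call $A$ \emph{generic} if $\dim\cA_q=\min\{p,\binom{m+q}{q}-1\}$ for all $q$. Since monomials are linearly independent, almost every $A$ is generic. Here we obtain an exact threshold, with no restriction on the runs.

\begin{corollary}\label{cor:diag}
Let $A$ be generic, let Assumptions \ref{ass:noise} and \ref{ass:order} hold, and suppose that $\cN=\{x\in(0,\infty)^p:\phi_a(x)=\mu_a\text{ for all }a\}$ is nonempty. Fix $x_0\in(0,\infty)^p$ with $F(x_0)<F(0)$. For all sufficiently small $\alpha_0$:
\begin{enumerate}[label=(\roman*)]
\item If $p<\binom{m+k}{k}$, every point of $\cN$ is the limit of a pure run from $x_0$, and every nonempty compact connected subset of $\cN$ is the accumulation set of one.
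\item If $p\ge\binom{m+k}{k}$, some nonempty open subset of $\cN$ contains no accumulation point of any run from $x_0$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Two layer networks:} Let $\phi_a(w)=\sum_{j=1}^q\omega_j\sigma(\langle w_j,\zeta_a\rangle)$, with $\sigma$ the softplus function and fixed $\omega_j\ne0$. Assume that the inputs $\zeta_a$ span $\RR^{d}$ and that all their inner products are nonzero. Write $\sigma'_{ja},\sigma''_{ja}>0$ for the derivatives of $\sigma$ at $\langle w_j,\zeta_a\rangle$. Block $j$ of $E_{[[a'']_{a'}]_a}$ is
\[
\langle\zeta_a,\zeta_{a'}\rangle\langle\zeta_{a'},\zeta_{a''}\rangle\;\omega_j^3\,\sigma''_{ja}\,\sigma''_{ja'}\,\sigma'_{ja''}\;\zeta_a .
\]
If the matrix $(\sigma''_{ja})$ has rank $q$, linear combinations over $a'$ isolate any one block, and varying $a$ then spans $\RR^{qd}$. For adaptive steps, the rank condition therefore holds at all such points of $\cM$.

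\subsection{Discussion of the obtained results}
By Claim \ref{cl:prelim}, the runs of Theorem \ref{th:control} satisfy $\|\nabla F(x_K)\|^2=O(K^{-2\gamma})$. For adaptive steps this is the rate $K^{-2/3}$ of \cite{pauwels}, so the steering does not show in the complexity estimate. The runs are bounded, so the global Lipschitz assumptions of \cite{pauwels} can be met by modifying the $f_i$ outside a ball.

Some label noise is necessary. If all residuals vanish, the error in \eqref{eq:gd} below is $O(\alpha_K^2d(x_K))$, and the proof of Claim \ref{cl:prelim}(i) applies to every run. The amount required by Assumption \ref{ass:noise} depends neither on $m$, nor on $p$, nor on the model. We have not computed $R_k$ for $k\ge4$.

Theorem \ref{th:control} is an existence statement, and we do not claim that it gives a practical attack. The delays are chosen with knowledge of the problem and of the sequence of permutations. The construction waits for specific permutations, so its constants involve $n!$. When $\gamma=1/k$, the distance it covers grows only logarithmically in $K$.

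\section{Proofs of the main results}
\subsection{Epochs as elements of the Butcher group}
Let $G=\RR^{\cT}$, with basis $(\be_t)$ and Euclidean norm $|\cdot|$. For $u\in G$ and $h>0$, set
\[
B_h(u)(x)=x+\sum_{t\in\cT}h^{|t|}u_tE_t(x).
\]
Define $\psi_a\colon G\to G$ by $\psi_a(u)_t=u_{t_1}\cdots u_{t_q}$ if $t=[t_1,\ldots,t_q]_a$, the empty product being $1$, and $\psi_a(u)_t=0$ if the root of $t$ has another colour. Taylor's formula gives
\begin{align}
hV_a(B_h(u)(x))=\sum_{t\in\cT}h^{|t|}\psi_a(u)_tE_t(x)+O(h^{k+1}). \label{eq:taylor}
\end{align}
We also use the composition theorem for B-series (\cite{butcher,hw}, and \cite{ams} for coloured trees). Define
\begin{align}
(u*v)_t=u_t+\sum_{t'}v_{t'}\prod_{t''\in t\setminus t'}u_{t''}, \label{eq:product}
\end{align}
where $t'$ ranges over the connected sets of vertices of $t$ which contain the root, and $t''$ over the trees left when $t'$ is removed. The theorem states that $(G,*)$ is a group with identity $0$, and that
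\begin{align}
B_h(v)\big(B_h(u)(x)\big)=B_h(u*v)(x)+O(h^{k+1}). \label{eq:compose}
\end{align}
The remainders in \eqref{eq:taylor} and \eqref{eq:compose} are uniform for bounded $u,v,x$.

By \eqref{eq:product}, $(u*v)_t-u_t-v_t$ is a polynomial in the coordinates of trees smaller than $t$. Hence the inverse is a polynomial map, and the single vertex coordinates are additive. In particular $H=\{u:u_t=0\text{ if }|t|=1\}$ is a subgroup.

Given a permutation $\pi$, read indices $r(i)<i$ and coefficients $c\in\RR^n$, set
\begin{align}
u^0=0,\qquad u^i=u^{i-1}+c_{\pi(i)}\,\psi_{a(\pi(i))}(u^{r(i)}),\qquad g(\pi,r,c)=u^n. \label{eq:formal}
\end{align}
In a pure epoch, put $c_{\pi_K(i)}=-(\alpha_{K,i}/h)\,\ell_{\pi_K(i)}'(\phi_{a(\pi_K(i))}(\hat z_{K,i-1}))$. If these numbers and $x_K$ are bounded, induction on $i$ using \eqref{eq:taylor} gives
\begin{align}
x_{K+1}=B_h\big(g(\pi_K,r_K,c)\big)(x_K)+O(h^{k+1}). \label{eq:epoch}
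\end{align}
Let $S$ be the finite set of all $g(\pi,r,\xi)$, and $\Gamma$ the set of finite products of elements of $S$. The residuals of each colour sum to zero, so $S\subset H$ and $g(\pi,0,\xi)=0$. The algebraic part of the argument is the following claim, proved in Appendix \ref{app:cover}.

\begin{claim}\label{cl:cover}
Let $k\ge2$ and let Assumption \ref{ass:noise} hold. There is a compact set $Q\subset H$ containing $0$ such that, for every $b\in Q$, some $g\in\Gamma$ satisfies $g^{-1}*b\in\mathrm{int}_H\,Q$.
\end{claim}

\subsection{Following an admissible path}
We want to make moves of order $h^k$, where $h$ is the step size. The difficulty is that only finitely many delay patterns exist, and they typically displace the iterate by order $h^2$. We therefore record the unwanted displacement in an element $b\in H$, and use Claim \ref{cl:cover} to keep $b$ bounded.

Call a run \emph{settled} if it is pure, eventually full batch, and converges to a point of $\cM$.

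\begin{lemma}\label{lem:track}
Let $k\ge2$ and let Assumptions \ref{ass:noise} and \ref{ass:order} hold. Let $\by\colon[0,T]\to\cM$ be an admissible path, and consider a settled run with limit $\by(0)$. For every $\varepsilon>0$, there are arbitrarily large $K'$ and a settled run with the same first $K'$ epochs such that:
\begin{itemize}
\item the set $\{x_K:K\ge K'\}$ is within Hausdorff distance $\varepsilon$ of $\by([0,T])$;
\item the limit is within distance $\varepsilon$ of $\by(T)$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Claim \ref{cl:prelim} to $\cC=\by([0,T])$. Fix an epoch after which the given run stays in $\cC^{\varepsilon_0}$ and has steps below $\bar\alpha$. Part (ii) of the claim, applied from that epoch, makes all constants below independent of the time at which we start modifying the run.

By Claim \ref{cl:cover} and compactness, there are a finite set $\Gamma_0\subset\Gamma$ and $\eta>0$ such that, for each $b\in Q$, some $g\in\Gamma_0$ satisfies
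\begin{align}
\{u\in H:|u-g^{-1}*b|\le2\eta\}\subset Q. \label{eq:margin}
\end{align}
Since $0\in S$, all elements of $\Gamma_0$ are products of the same number $q$ of elements of $S$.

\emph{Construction.} Let $K_j=N_{qj}$ and $h_j=\alpha_{K_j}$. Block $j$ consists of the epochs $K_j\le K<K_{j+1}$, that is, of $q$ rounds. We modify the run from a large block $j_0$ on. We maintain $b_j\in Q$, with $b_{j_0}=0$, and set
\[
\tilde x_j=B_{h_j}(b_j)(x_{K_j}),\qquad y_j=P(\tilde x_j),\qquad \tau_j=\eta\sum_{l=j_0}^{j-1}h_l^k .
\]
Suppose that $\tau_j<T$ and $x_{K_j}\in\cC^{\varepsilon_0}$. Choose $g=g_1*\cdots*g_q\in\Gamma_0$ satisfying \eqref{eq:margin} for $b=b_j$, with all $g_l\in S$. Write $g_l=g(\pi,r,\xi)$. In the $l$-th round of the block, use the read indices $r$ in the first epoch whose permutation is $\pi$. All other epochs are full batch.

\emph{Effect of a block.} Write $h=h_j\asymp j^{-\gamma}$ and $\lambda=\log j$, so that $\lambda h\to0$. The block has $O(\lambda)$ epochs, each moving the iterate by $O(h)$, so it stays in $\cC^{2\varepsilon_0}$. By Claim \ref{cl:prelim}(ii), all its queries are within $O(h)$ of $\cM$, and $\alpha_{K,i}/h=1+O(\lambda/j)=1+O(h)$. Thus \eqref{eq:epoch} holds with $c=\xi+O(h)$.

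The $q$ selected epochs therefore have group elements $g_l+O(h)$, and the others have group elements $O(h)$. Multiplying a bounded element by an element $O(h)$ changes it by $O(h)$, and the maps $B_h(u)$ are $(1+O(h))$-Lipschitz on bounded sets. Hence \eqref{eq:compose} gives
\begin{align}
x_{K_{j+1}}=B_h(\hat g)(x_{K_j})+O(\lambda h^{k+1}),\qquad \hat g=g+O(\lambda h). \label{eq:block}
\end{align}

\emph{Update of $b_j$.} As $d(\tilde x_j)=O(h)$, we have $\tilde x_j=B_h(w)(y_j)$ for some $w=O(1)$ supported on single vertices. Let $w'$ be the sum of $w$ and the single vertex part of $\hat g$. Since $g\in H$, we have $w'=w+O(\lambda h)$. Set
\[
b'=\hat g^{-1}*b_j*w^{-1}*w' .
\]
Single vertex coordinates are additive, so $b'\in H$. Moreover $b'=g^{-1}*b_j+O(\lambda h)$. Let $\pm X_t$ be the field followed by $\by$ just after time $\tau_j$, and define
\[
b_{j+1}=b'\pm\eta h^{k-|t|}\be_t .
\]
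For large $j_0$, \eqref{eq:margin} gives $b_{j+1}\in Q$.

\emph{Motion of $y_j$.} By \eqref{eq:compose} and \eqref{eq:block}, the following equalities hold up to $O(\lambda h^{k+1})$:
\[
B_h(b')(x_{K_{j+1}})=B_h(b_j*w^{-1}*w')(x_{K_j})=B_h(w^{-1}*w')(\tilde x_j)=B_h(w')(y_j).
\]
Since $x_{K_{j+1}}=y_j+O(\lambda h)$, we obtain
\[
\tilde x_{j+1}=B_h(w')(y_j)\pm\eta h^kE_t(y_j)+O(\lambda h^{k+1}+h_j-h_{j+1}).
\]
The point $B_h(w')(y_j)$ differs from $y_j$ by a normal vector of length $O(h)$. Its projection is therefore $y_j$, and the derivative of $P$ there is within $O(h)$ of the orthogonal projector on $T_{y_j}\cM$. It follows that
\begin{align}
y_{j+1}=y_j\pm\eta h_j^kX_t(y_j)+O(h_j^{k+1}\log j+h_j-h_{j+1}). \label{eq:euler}
\end{align}

This is an Euler scheme for $\by$ with steps $\tau_{j+1}-\tau_j$. The errors are summable because $\gamma(k+1)>1$, and their sum tends to $0$ as $j_0\to\infty$. Also $y_{j_0}\to\by(0)$, and each of the finitely many switching times of $\by$ contributes an error $O(h_{j_0}^k)$. The discrete Gr\"onwall lemma gives
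\[
\sup_j\|y_j-\by(\min\{\tau_j,T\})\|\to0\qquad\text{as } j_0\to\infty,
\]
the supremum being over all indices constructed. Throughout block $j$ we have $x_K=y_j+O(\lambda h)$. So for large $j_0$ the condition $x_{K_j}\in\cC^{\varepsilon_0}$ propagates by induction.

Since $\gamma k\le1$, we reach $\tau_j\ge T$ after finitely many blocks. From then on we use full batch epochs, and Claim \ref{cl:prelim}(i) completes the proof.
\end{proof}

\begin{proof}[of Theorem \ref{th:control}]
Along the full batch run we have $\alpha_K\to0$. For adaptive steps, this holds because some $\nabla f_i(y)$ is nonzero. By Claim \ref{cl:prelim}(i) with $\cC=\{y\}$, this run converges, so it is settled with limit $y$. Part (i) now follows from Lemma \ref{lem:track}.

For (ii), let $\cN_0=\cN$. For $j\ge1$, let $\cN_j$ be the connected component of $\{x\in\cN:\dist(x,\cC)<1/j\}$ which contains $\cC$. It is open in $\cM$. We construct settled runs, the $j$-th one having its limit in $\cN_j$, and we start with the full batch run.

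Given run $j$, the Chow--Rashevskii theorem provides an admissible path in $\cN_j$ which starts at its limit, visits a finite $1/(j+1)$-net of $\cC$, and ends in $\cC$. Apply Lemma \ref{lem:track} with $\varepsilon<1/(j+1)$ so small that the new limit lies in $\cN_{j+1}$. This defines run $j+1$, which agrees with run $j$ before some epoch $K'_j$. We choose the $K'_j$ increasing, with $K'_{j+1}$ so large that run $j+1$ has already passed within $1/(j+1)$ of each point of its net.

These runs stabilize epoch by epoch to a pure run. For $j\ge1$, between epochs $K'_j$ and $K'_{j+1}$ this run stays within $2/j$ of $\cC$ and passes within $2/j$ of every point of $\cC$. It is therefore bounded, and its accumulation set is $\cC$.
\end{proof}

\subsection{The converse and the exact threshold}
\begin{proof}[of Theorem \ref{th:converse}]
Fix a time $s$ in epoch $K$ which is not a multiple of $1/n$, and set $h=\alpha_K$ and $y=\by(s)$. For $0\le j\le k$, call a vector \emph{$j$-expandable} if it has the form
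\[
\sum_{t\in\cT}h^{|t|}u_tE_t(y)+O(h^{j+1}),\qquad u=O(1),
\]
with constants independent of $s$ and of the continuation. Bounded linear combinations preserve this property. Vectors of size $O(h)$ are $0$-expandable, and $hV_a(y)$ is $k$-expandable. If $v$ is $j$-expandable with $j<k$, then $hV_a(y+v)$ and $hDV_a(y)v$ are $(j+1)$-expandable, by \eqref{eq:taylor} and the identity $DV_a\,E_t=E_{[t]_a}$.

During the epoch, write $\bz=\by+h\sum_aw_aV_a(\by)$. Claim \ref{cl:prelim}(ii) gives $w=O(1)$. Both $\by$ and $hw$ are smooth functions of $\bz$, and $\dot\bz=O(h)$, so $\dot\by=O(h)$ and $\dot w=O(1)$.

For each query $\hat z$ of the epoch, $\hat z-y$ is a bounded linear combination of the vectors $hV_a(y)$ and $hV_a(\hat z')$, where $\hat z'$ ranges over the queries of the epoch. By induction on $j$, all the vectors $\hat z-y$ are $k$-expandable, and hence so is $\dot\bz(s)$. A second induction, based on
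\[
\dot\by=\dot\bz-\sum_a\dot w_a\,hV_a(y)-\sum_aw_a\,hDV_a(y)\dot\by ,
\]
shows that $\dot\by(s)$ is $k$-expandable. This vector is tangent to $\cM$. Projecting its expansion on $T_y\cM$ gives $\dist(\dot\by(s),\cD_k(y))=O(h^{k+1})$, and $h\asymp s^{-\gamma}$.
\end{proof}

\begin{proof}[of Corollary \ref{cor:diag}]
Let $A_a$ be row $a$ of $A$ and $\odot$ the entrywise product, so that $V_a(x)=A_a\odot x$. Since $A$ has rank $m$, the set $\cN$ is open in $\cM$. It is connected, being the image of a convex set under the entrywise square root.

(i) Here $k\ge2$, because $m<p$. If $t$ is a chain with colours $a_1,\ldots,a_q$, then $E_t(x)=A_{a_1}\odot\cdots\odot A_{a_q}\odot x$. For $x\in\cN$ these vectors span $\cA_k\odot x=\RR^p$, so the rank condition holds on $\cN$. It remains to show that the full batch run converges to a point of $\cN$.

Pick $\bar x\in\cN$ and let $W(x)=\sum_j(x_j^2/2-\bar x_j^2\log x_j)$. Its sublevel sets are compact subsets of $(0,\infty)^p$. Along the flow $\dot x=-n\nabla F(x)$ from $x_0$,
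\[
\frac{d}{ds}W(x)=-2\sum_a|I_a|\,(\phi_a(x)-\mu_a)^2 .
\]
The flow thus has an accumulation point $y\in\cN$. By \eqref{eq:gd}, the full batch run is an Euler scheme for this flow, with steps $\alpha_K$ and additional errors of total size $O(\alpha_0)$. For small $\alpha_0$ it passes as close to $y$ as we wish. By Claim \ref{cl:prelim}(i) it then converges to a point of $\cN$, and Theorem \ref{th:control} applies.

(ii) The polynomial $F$ is coercive and has finitely many critical values. Choose $F(x_0)<F_1<F_2<F(0)$ with no critical value in $[F_1,F_2]$. By \eqref{eq:gd}, for small $\alpha_0$, an epoch starting in $\{F_1\le F\le F_2\}$ decreases $F$, and an epoch starting in $\{F\le F_1\}$ ends in $\{F\le F_2\}$. So for every run, $x_K$ stays in the compact set $\{F\le F_2\}$, which does not contain $0$.

In particular the $\|V_a\|$ are bounded below at all queries. Some input has two different labels, and the queries of an epoch are $O(\alpha_0)$ apart, so each epoch uses a gradient whose norm is bounded below. For adaptive steps this gives $v_{K,0}\ge\alpha_0^{-3}+\kappa K$, with $\kappa>0$ independent of $\alpha_0$. For both rules, we conclude that $\sum_K\alpha_K^{k+1}\to0$ as $\alpha_0\to0$, uniformly over runs.

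Each update in \eqref{eq:algo} adds $\alpha_Kc\,A_a\odot\hat z$ for a bounded scalar $c$. Induction within the epoch shows that
\[
(x_{K+1})_j=(x_K)_j\,\Theta_K(\alpha_KA^j),\qquad j=1,\ldots,p,
\]
where $\Theta_K$ is a polynomial of degree at most $n$, independent of $j$, with bounded coefficients and $\Theta_K(0)=1$. For small $\alpha_0$ the iterates therefore stay positive. Expanding $\log\Theta_K$ to order $k$ yields
\[
\dist(\log x_{K+1}-\log x_K,\ \cA_k)=O(\alpha_K^{k+1}).
\]
Since $\dim\cA_k<p$, there is $\theta\ne0$ orthogonal to $\cA_k$. Set $J(x)=\langle\theta,\log x\rangle$. Then $\sup_K|J(x_K)-J(x_0)|\to0$ as $\alpha_0\to0$, uniformly over runs.

The gradient of $J$ is nonzero and orthogonal to every $V_a$, so $J$ is not constant on $\cN$. For some $\varepsilon>0$ the open set $\{y\in\cN:|J(y)-J(x_0)|>\varepsilon\}$ is thus nonempty. For small $\alpha_0$ it contains no accumulation point of any run.
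\end{proof}

\section{Conclusion}
Delays within an epoch leave the complexity estimates of incremental methods intact, yet they can decide which minimizer is found. The directions they control are the elementary differentials whose order $j$ satisfies $\sum_K\alpha_K^j=\infty$. Passing from the exponent $1/2$ to the exponent $1/3$, which improves the rate in \cite{pauwels}, thus adds all trees with three vertices. It would be interesting to determine what remains reachable when delays are bounded independently of $n$, and to treat nonsmooth losses, whose search directions need not vanish near interpolating solutions.

\appendix
\section{Proof of the preliminary estimates}\label{app:prelim}
\begin{proof}[of Claim \ref{cl:prelim}]
Suppose that $x_K$ lies in a fixed bounded set and that $\alpha_K$ is small. Then all points of epoch $K$ are within $O(\alpha_K)$ of $x_K$. For adaptive steps we also have $\alpha_{K+1}\le\alpha_{K,i}\le\alpha_K$ and $\alpha_K-\alpha_{K+1}=O(\alpha_K^4)$. Hence, for both rules,
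\begin{align}
x_{K+1}=x_K-n\alpha_K\nabla F(x_K)+e_K,\qquad
e_K=\begin{cases}O(\alpha_K^2)&\text{in any epoch,}\\ O(\alpha_K-\alpha_{K+1})&\text{in a full batch epoch.}\end{cases} \label{eq:gd}
\end{align}
Choose $\varepsilon_0$ so small that $\cC^{3\varepsilon_0}$ lies in a tubular neighborhood of $\cM$. By Assumption \ref{ass:model} and the independence of the $V_a$, we may assume that on this set some $\|\nabla f_i\|$ is bounded below, $F\ge F^*$, and
\[
\rho:=\sqrt{F-F^*}\asymp\|\nabla F\|\asymp d .
\]
In particular $\nabla\rho$ is bounded off $\cM$, so $\rho$ is Lipschitz along segments in $\cC^{3\varepsilon_0}$. Write $\rho_K=\rho(x_K)$. By the descent lemma and \eqref{eq:gd}, there are $\kappa,C_1>0$ such that, if $x_K\in\cC^{2\varepsilon_0}$ and $\alpha_K\le\bar\alpha$ with $\bar\alpha$ small,
\begin{align}
\rho_{K+1}\le(1-\kappa\alpha_K)\rho_K+C_1\|e_K\|. \label{eq:rho}
\end{align}

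(i) Sum \eqref{eq:rho} up to the first exit from $\cC^{2\varepsilon_0}$. The errors telescope, so $\sum\alpha_K\rho_K=O(\rho_{K_0}+\alpha_{K_0})$. By \eqref{eq:gd}, the length travelled obeys the same bound. For small $\bar\alpha$ it is less than $\varepsilon_0$, so there is no exit and $x_K$ converges. The gradients are bounded, hence $\sum\alpha_K=\infty$, and $\rho$ vanishes at the limit.

(ii) The estimates on the steps are clear for the prescribed rule. For the adaptive rule they follow from $v_{K+1,0}-v_{K,0}\asymp1$. Since $\gamma<1$, there is $K_1\ge K_0$, independent of the continuation, such that $\alpha_K-\alpha_{K+1}\le\kappa\alpha_K^2/2$ for $K\ge K_1$.

Write $C_1\|e_K\|\le C_2\alpha_K^2$. Choose $\Lambda\ge2C_2/\kappa$ such that $\rho_K\le\Lambda\alpha_K$ for $K_0\le K\le K_1$. This can be done uniformly, because $\rho$ is bounded on $\cC^{2\varepsilon_0}$. For $K\ge K_1$, the inequality $\rho_K\le\Lambda\alpha_K$ and \eqref{eq:rho} imply
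\[
\rho_{K+1}\le\Lambda(\alpha_K-\kappa\alpha_K^2/2)\le\Lambda\alpha_{K+1},
\]
and the result follows by induction.
\end{proof}

\section{Proof of the covering property}\label{app:cover}
\begin{proof}[of Claim \ref{cl:cover} for $k\in\{2,3\}$]
For $u,v\in H$, a nonzero mixed term in \eqref{eq:product} requires at least four vertices. So $*$ is addition on $H$. Let $\chi$ be a linear form on $H$ which is nonnegative on $S$, and write $\chi_t=\chi(\be_t)$. We show that $\chi=0$.

Take a set $J$ of one or two samples with distinct colours, and a sample $i\in I_a\setminus J$. Process $J$ first, let $i$ read the iterate obtained after $J$, and let all samples other than $i$ read the initial point. The resulting element of $S$ is
\[
\xi_i\big(\psi_a(u^J)-\psi_a(0)\big),\qquad u^J=\sum_{j\in J}\xi_j\be_{a(j)} .
\]
By Assumption \ref{ass:noise}, $\xi_i$ can be chosen with either sign. Hence every $u^J$ is a zero of the polynomial
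\[
u\mapsto\sum_{a'}\chi_{[a']_a}u_{a'}+\sum_{a'\le a''}\chi_{[a',a'']_a}u_{a'}u_{a''},
\]
where the second sum is absent if $k=2$. Taking for $J$ a single sample of colour $a'$, first with a positive and then with a negative residual, gives $\chi_{[a']_a}=\chi_{[a',a']_a}=0$. Pairs $J$ then show that the other coefficients vanish.

For $k=3$, the chains $t=[[a'']_{a'}]_a$ remain. Start the epoch with distinct samples $j,l,i$ of colours $a'',a',a$, without delay, and let all other samples read the initial point. The value of $\chi$ on the resulting element is $\xi_i\xi_l\xi_j\chi_t$. We may take $\xi_j>0>\xi_l$ and $\xi_i$ of either sign, so $\chi_t=0$.

By Farkas' lemma, every $b\in H$ is thus a nonnegative combination of elements of $S$. Rounding the coefficients down gives $g\in\Gamma$ with $|b-g|\le\sum_{g'\in S}|g'|$. Any closed ball centered at $0$ with a larger radius can serve as $Q$.
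\end{proof}

\begin{proof}[of Claim \ref{cl:cover} for $k\ge4$]
For a set $J$ of at most $k$ colours, let $G_J$ be the subgroup of elements supported on trees coloured in $J$, and let $H_J=H\cap G_J$.

\emph{Step 1: free coefficients.} A \emph{word} is a finite list $(a_l,r_l,c_l)_{l\ge1}$ with $a_l\in J$, $0\le r_l<l$ and $c_l\in\RR$. It defines $u^0=0$ and $u^l=u^{l-1}+c_l\psi_{a_l}(u^{r_l})$. Let $W\subset G_J$ be the set of endpoints of words. We show that $W=G_J$.

A step is cancelled by repeating it with the opposite coefficient. So a word can visit any finitely many points of $W$, returning to $0$ after each, and can then add any linear combination of their images under the $\psi_a$. Conversely, every endpoint is such a combination. Thus
\[
W=\mathrm{span}\{\psi_a(u):a\in J,\ u\in W\}.
\]
Suppose that the coordinates with $|t|\le j$ take arbitrary values on $W$, which is trivially true for $j=0$. The coordinates $\psi_a(u)_t$ with root colour $a$ and $|t|\le j+1$ are distinct monomials in these free coordinates, so they are linearly independent functions on $W$. Different colours $a$ affect disjoint coordinates. Hence the coordinates with $|t|\le j+1$ take arbitrary values on $W$, and $W=G_J$ by induction.

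\emph{Step 2: actual residuals.} By compactness, there is a finite subset of $H_J$ such that each $b\in H_J$ with $|b|\le1$ satisfies $|g^{-1}*b|\le1/4$ for some $g$ in this subset. Represent each such $g$ by a word. Its coefficients of each colour sum to zero, since $g\in H$. Append a step $(a,0,0)$ for each $a\in J$.

By continuity there is $\theta>0$ such that the bound $1/4$ becomes at most $1/2$ when every coefficient is changed by at most $\theta$ and the colour sums remain zero. Let $L$ bound the lengths of these words, and let $M$ bound their sums $\sum_l|c_l|$. Up to renaming colours there are at most $k$ sets $J$, so $\theta,L,M$ can be chosen to depend only on $k$. We define
\[
R_k=2L(M+\theta)/\theta .
\]

Multiplying the residuals of each colour $a$ by $\lambda_a>0$ multiplies coordinate $t$ in \eqref{eq:formal} by the product of the $\lambda_a$ over the vertices of $t$. By \eqref{eq:product} this map is an automorphism of $H$, so it does not affect the claim. We may therefore assume that $\max_{i\in I_a}|\xi_i|=\theta/L$ for all $a$. By Assumption \ref{ass:noise}, the positive residuals of each colour then have total mass at least $M+\theta$, and so do the negative ones.

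Fix one of the words. For each original step $l$, collect unused samples of colour $a_l$ whose residuals have the sign of $c_l$, until their mass reaches $|c_l|$. The residuals of this group sum to $c_l$ up to $\theta/L$, and the supply is never exhausted. Assign the remaining samples of each colour $a\in J$ to the appended step $(a,0,0)$. Their residuals sum to at most $\theta$ in absolute value.

Process the groups in order, every member of group $l$ reading the iterate at the end of group $r_l$ (the initial point if $r_l=0$). Samples with colours outside $J$ come last and read the initial point, so their total contribution is zero. This epoch realizes the word with perturbed coefficients. We have proved:
\begin{align}
\text{if } b\in H_J \text{ and } |b|\le1,\ \text{then some } g\in S\cap H_J \text{ satisfies } |g^{-1}*b|\le1/2. \label{eq:local}
\end{align}

\emph{Step 3: all colours.} Let $Z_J=\{g*e:\ g\in\Gamma\cap H_J,\ e\in H_J,\ |e|\le1/2\}$. It contains $0$. By \eqref{eq:local}, it is stable under right multiplication by a small neighborhood of $0$ in $H_J$. As $H_J$ is connected, every element is a product of elements of this neighborhood, so $Z_J=H_J$.

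Consider the automorphisms $\Delta_\lambda u=(\lambda^{|t|}u_t)_t$ and the set
\[
Z=\{b\in H:\ \dist(b,\Delta_{1/\lambda}\Gamma)\to0\text{ as }\lambda\to\infty\}.
\]
It is stable under products. It contains every $H_J$: for $b\in H_J$, write $\Delta_\lambda b=g*e$ as above, and then $\Delta_{1/\lambda}g=b*\Delta_{1/\lambda}(e^{-1})\to b$. In particular $Z$ contains $c\,\be_t$ for all $c\in\RR$ and $2\le|t|\le k$.

By \eqref{eq:product}, right multiplication by $c\,\be_t$ adds $c$ to coordinate $t$ and otherwise affects only larger trees. Treating trees by increasing size, we can write any element of $H$ as a product of such elements. Hence $Z=H$.

Distance functions are $1$-Lipschitz, so the convergence in the definition of $Z$ is uniform on the closed unit ball $Q_1$ of $H$. For some large $\lambda$, each $b\in Q_1$ therefore admits $g\in\Gamma$ with $|(\Delta_{1/\lambda}g)^{-1}*b|<1$. The set $Q=\Delta_\lambda Q_1$ has the required property.
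\end{proof}

\begin{thebibliography}{99}
\bibitem{as} A. Agrachev and Y. Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{ams} A. L. Ara\'ujo, A. Murua and J. M. Sanz-Serna. Symplectic methods based on decompositions. \emph{SIAM J. Numer. Anal.} 34, 1997.
\bibitem{beneventano} P. Beneventano. On the trajectories of SGD without replacement. arXiv:2312.16143.
\bibitem{blanc} G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.
\bibitem{butcher} J. C. Butcher. An algebraic theory of integration methods. \emph{Math. Comp.} 26, 1972.
\bibitem{even} M. Even, S. Pesme, S. Gunasekar and N. Flammarion. (S)GD over diagonal linear networks: implicit bias, large stepsizes and edge of stability. \emph{NeurIPS}, 2023.
\bibitem{giladi} N. Giladi, M. Shpigel Nacson, E. Hoffer and D. Soudry. At stability's edge: how to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks? arXiv:1909.12340.
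\bibitem{hw} E. Hairer and G. Wanner. On the Butcher group and general multi-value methods. \emph{Computing} 13, 1974.
\bibitem{jll} C. Josz, L. Lai and X. Li. Proximal random reshuffling under local Lipschitz continuity. arXiv:2408.07182.
\bibitem{kong} W. Kong. A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074.
\bibitem{lmq} X. Li, A. Milzarek and J. Qiu. Convergence of random reshuffling under the Kurdyka--\L ojasiewicz inequality. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{lwa} Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. \emph{ICLR}, 2022.
\bibitem{marcotte} S. Marcotte, R. Gribonval and G. Peyr\'e. Abide by the law and follow the flow: conservation laws for gradient flows. \emph{NeurIPS}, 2023.
\bibitem{pauwels} E. Pauwels. Incremental without replacement sampling in nonconvex optimization. \emph{J. Optim. Theory Appl.} 190, 2021. arXiv:2007.07557.
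\bibitem{ssm} J. M. Sanz-Serna and A. Murua. Formal series and numerical integrators: some history and some new techniques. arXiv:1503.06976.
\bibitem{shumailov} I. Shumailov, Z. Shumaylov, D. Kazhdan, Y. Zhao, N. Papernot, M. A. Erdogdu and R. Anderson. Manipulating SGD with data ordering attacks. arXiv:2104.09667.
\bibitem{smith} S. L. Smith, B. Dherin, D. G. T. Barrett and S. De. On the origin of implicit regularization in stochastic gradient descent. \emph{ICLR}, 2021.
\bibitem{stich} S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{woodworth} B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry and N. Srebro. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\end{thebibliography}

\end{document}
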